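\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\boldsymbol\beta}

\title{Exact Uniform Minimax Rates for Spatial Quantile Regression\\ over Classes of Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how accurately the coefficient maps of a spatial quantile regression can be estimated at all sites at once. The domain is any metric space, and $n$ independent images are observed on any common finite grid. We assume a fixed number of bounded, nondegenerate covariates, conditional densities bounded below, quantile levels bounded away from $0$ and $1$, and a possibly vacuous modulus of continuity for the maps. Dependence is restricted by a bound on the bivariate copulas in terms of a distance $d$, itself a modulus of the spatial distance. The bound holds for every Gaussian and Student-$t$ copula whose latent increments have standard deviation at most $d$. Over this class, the minimax risk under truncated supremum loss is given for every $n$ by one formula, which involves Talagrand's $\gamma_2$ functional of the metrics $d/\sqrt{d+\delta}$. It is attained by an estimator that knows neither the copula nor $d$. Without smoothness, the root-$n$ rate holds at all resolutions if and only if $\gamma_2$ is finite for $\sqrt d$, whereas a Gaussian mean map only needs it to be finite for $d$. We also find the exact rate for a known Mat\'ern copula with a nugget. On exponentially large grids this rate can be $n^{-1/3}$ while the Gaussian mean has rate $n^{-1/2}$.
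\end{abstract}

\section{Introduction}

Function-on-scalar regression relates a curve or an image to a few scalar covariates. Most of its theory concerns the mean. Cai and Yuan (2011) found the minimax rates for a discretely observed mean function under integrated loss, and Berger et al.\ (2023) treated the supremum norm. Quantile regression (Koenker and Bassett, 1978) describes the whole conditional distribution. Zhang et al.\ (2020) brought it to medical images through a spatial quantile regression (SQR) model, which has a linear quantile model at every site and a copula that ties the sites together. Their minimax rates are for integrated squared error and do not involve the copula. However, they use the fitted model to draw maps of $p$-values and to simulate images. Both tasks rely on the fitted quantiles at every site and at many levels simultaneously, and for such uniform accuracy the copula matters.

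In this paper, we determine how it matters. Let $D$ be the observation grid, let $d(s,t)$ measure the loss of dependence between two sites, and let $b(N)$ be the bias of interpolating the coefficient maps from a subgrid $N$. Under assumptions A1--A4 below, the minimax rate in the supremum norm is
\begin{equation}\label{eq:rate}
R_n=1\wedge\min_{\emptyset\ne N\subseteq D,\ 0\le\delta\le1}
\Big\{b(N)+\delta+\frac{1+\gamma_2(N,d_\delta)}{\sqrt n}\Big\},
\qquad d_\delta=\frac{d}{\sqrt{d+\delta}}.
\end{equation}
For the sample mean of a Gaussian field, the majorizing measure theorem (Talagrand, 1987) gives the uniform error $\{1+\gamma_2(D,d)\}/\sqrt n$. Formula (\ref{eq:rate}) is a minimax counterpart for quantiles. Its metric is different, and it changes with the accuracy being sought.

Several earlier results concern uniform errors of sitewise procedures. Kuelbs et al.\ (2013) and Kuelbs and Zinn (2011) gave sufficient conditions for central limit theorems for time-dependent empirical and quantile processes. Liu et al.\ (2020) studied sitewise quantile regression for curves and obtained a minimax interpolation estimator under regularity conditions on the process. Bartl and Mendelson (2023) bounded a family of empirical distribution functions by the $\gamma_1$ functional, with a logarithmic factor, assuming subexponential increments and bounded densities. The two extremes of $d_\delta$ are also known from random hyperplane tessellations. The metric $\sqrt d$ appears in Bilyk and Lacey (2015), and cube-root rates appear in Oymak and Recht (2015), Dirksen et al.\ (2022) and Dirksen and Strachan (2025). The lower bounds in these geometric papers concern an empirical frequency. They leave open whether an estimator that shares information across sites can do better.

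We make three contributions. First, we prove that no estimator improves on (\ref{eq:rate}) over the class, for any domain, grid and sample size, with no logarithmic loss. Second, we attain (\ref{eq:rate}) uniformly over quantile levels, without knowledge of the dependence. Together these results give a necessary and sufficient condition for root-$n$ estimation. Third, we show that the gap between quantiles and means persists for a known Gaussian or Student-$t$ copula with Mat\'ern correlation and a nugget.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:alg} the estimator. Section~\ref{sec:rate} states the lower and upper bounds. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the Appendix.

\section{Quantile Model and Copula Classes}\label{sec:model}

Let $(\cS,r)$ be a metric space and $D\subseteq\cS$ a set of $m$ sites. We observe fixed covariates $\bx_i\in\mathbb R^p$ and responses $\{Y_i(s):s\in D\}$ for $i=1,\dots,n$, where
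\begin{equation}\label{eq:model}
Y_i(s)=\bx_i^T\bb_{U_i(s)}(s).
\end{equation}
The fields $U_1,\dots,U_n$ are independent, each $U_i(s)$ is uniform on $(0,1)$, and $u\mapsto\bx_i^T\bb_u(s)$ is strictly increasing. Thus $\bx_i^T\bb_\tau(s)$ is the $\tau$th quantile of $Y_i(s)$, and the law of $U_i$ is the copula of the $i$th image. This is the fixed design of Zhang et al.\ (2020). The copula may vary with $i$, and hence with the covariates.

A \emph{modulus} is a nondecreasing function $g$ on $[0,\infty)$ with $g(0)=0$ such that $g(x)/x$ is positive and nonincreasing for $x>0$. A jump at zero is allowed. A modulus is subadditive, so its composition with a metric is a metric. We fix two moduli. The first, $\varphi\le2$, describes dependence through
\[
d(s,t)=\varphi(r(s,t)).
\]
The second, $\omega$, describes smoothness. We also allow $\omega(x)=\infty$ for all $x>0$, written $\omega=\infty$, which imposes no smoothness.

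Fix $L\ge2$ and $\tau_0\in(0,1/2]$, and let $\cT=[\tau_0,1-\tau_0]$. Our assumptions are the following.
\begin{enumerate}
\item[A1.] $x_{i1}=1$ and $\|\bx_i\|\le L$ for all $i$, and the eigenvalues of $n^{-1}\sum_i\bx_i\bx_i^T$ are at least $1/L$.
\item[A2.] For all $i$ and $s$, the function $u\mapsto\bx_i^T\bb_u(s)$ is $L$-Lipschitz on $[\tau_0/2,1-\tau_0/2]$.
\item[A3.] $\|\bb_\tau(s)-\bb_\tau(t)\|\le\omega(r(s,t))$ for all $\tau\in\cT$ and $s,t\in\cS$.
\item[A4.] $U_i(s)=h_i(V_i(s))$ for a possibly random increasing bijection $h_i$ of $(0,1)$. Given $h_i$, each $V_i(s)$ is uniform, and for all $s\ne t$, $a\in\mathbb R$ and $u\ge0$,
\begin{equation}\label{eq:cross}
\PP\big(V_i(s)\le a,\ V_i(t)>a+u\mid h_i\big)\le d(s,t)\exp\{-u^2/d(s,t)^2\}.
\end{equation}
\end{enumerate}
For a design satisfying A1, let $\cP(\varphi,\omega)$ be the class of models (\ref{eq:model}) satisfying A2--A4. Assumption A2 is the usual lower bound on conditional densities. Assumption A4 limits the chance that two nearby sites fall on opposite sides of a level, in the spirit of the $L$-condition of Kuelbs et al.\ (2013). The map $h_i$ accommodates a random scale for each subject.

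\begin{prop}\label{prop:t}
Let $Z$ be a centered Gaussian field with unit variances and $\mathrm{Var}\{Z(s)-Z(t)\}\le d(s,t)^2$. Let $\Gamma>0$ be independent of $Z$, and let $F$ be the distribution function of $Z(s)/\Gamma$. Then $U(s)=F(Z(s)/\Gamma)$ satisfies A4.
\end{prop}

Taking $\Gamma=1$ gives the Gaussian copula. Taking $\Gamma^2\sim\chi^2_\varrho/\varrho$ gives the Student-$t$ copula with any $\varrho>0$.

\section{Algorithm}\label{sec:alg}

The estimator fits ordinary quantile regressions on nested subgrids and selects one subgrid from the data. Let $\rho_\tau(z)=z\{\tau-I(z<0)\}$, and let $\eta_j=2^{-j}$ for $0\le j\le\lceil\frac12\log_2n\rceil$.
\begin{enumerate}
\item For $s\in D$ and $\tau\in\cT$, let $\widetilde\bb_\tau(s)$ be a minimizer of $\sum_i\rho_\tau(Y_i(s)-\bx_i^T\mathbf b)$ over $\mathbf b\in\mathbb R^p$.
\item Choose $N_0\subseteq N_1\subseteq\cdots\subseteq D$ so that $N_j$ is maximal, under inclusion, subject to $\omega(r(s,t))>\eta_j$ for distinct $s,t\in N_j$. For $s\in D$, let $\widetilde\bb^{\,j}_\tau(s)$ be the value of $\widetilde\bb_\tau$ at a point of $N_j$ nearest to $s$.
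\item Let $\hat\jmath$ be the largest $j$ such that
\begin{equation}\label{eq:select}
\sup_{\tau\in\cT}\max_{s\in D}\|\widetilde\bb^{\,j}_\tau(s)-\widetilde\bb^{\,k}_\tau(s)\|\le4\eta_k\quad\text{for all }k\le j.
\end{equation}
\item For $s\in\cS$, let $\widehat\bb_\tau(s)$ be the value of $\widetilde\bb^{\,\hat\jmath}_\tau$ at a point of $D$ nearest to $s$.
\end{enumerate}
Rule (\ref{eq:select}) is the method of Lepskii (1991) with its usual roles exchanged: the bias is known and the stochastic error is not. The algorithm uses $\omega$, but not $\varphi$ or $L$. When $\omega=\infty$, it reduces to sitewise quantile regression.

\section{Optimal Rate of Convergence}\label{sec:rate}

We first define the terms in (\ref{eq:rate}). The bias is $b(N)=\sup_{s\in\cS}\omega(r(s,N))$. The function $f_\delta(x)=x/\sqrt{x+\delta}$, with $f_\delta(0)=0$, is a modulus, so $d_\delta=f_\delta\circ d$ is a metric. For a finite metric space $(N,d)$,
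\[
\gamma_2(N,d)=\min\max_{s\in N}\sum_{k\ge0}2^{k/2}d(s,M_k),
\]
where the minimum is over subsets $M_k\subseteq N$ with $|M_0|=1$ and $|M_k|\le2^{2^k}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(p,L,\tau_0)$. In particular, they do not depend on $n$, $\cS$, $D$, $\varphi$ or $\omega$.

\subsection{Minimax lower bound}

\begin{thm}\label{thm:lower}
For every design satisfying A1 and every $\tau\in\cT$,
\[
\inf_{\check\bb_\tau}\ \sup_{\cP(\varphi,\omega)}
\PP\Big(\sup_{s\in\cS}\|\check\bb_\tau(s)-\bb_\tau(s)\|\ge cR_n\Big)\ge\frac18,
\]
where the infimum is over all estimators, including those that know $\varphi$ and $\omega$.
\end{thm}

\begin{remark}
The metric $d_\delta$ reflects two obstacles to accuracy $\delta$. Sites at distance $d\ge\delta$ can disagree about which side of the quantile a subject lies on with probability of order $d$. This produces the metric $\sqrt d$. At distances below $\delta$, only about $n\delta$ subjects are near enough to the quantile to be informative. The problem then contains a Gaussian mean problem with that sample size, which produces $d/\sqrt\delta$. The proof has one construction for each obstacle.
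\end{remark}

\begin{remark}
All models in the proof have marginal densities between $1/2$ and $2$ at the levels in A2. At any single site of $D$, their quantiles can therefore be estimated at rate $n^{-1/2}$.
\end{remark}

\subsection{Minimax upper bound}

\begin{thm}\label{thm:upper}
For every design satisfying A1, the estimator of Section~\ref{sec:alg} satisfies
\[
\sup_{\cP(\varphi,\omega)}\E\Big[1\wedge\sup_{\tau\in\cT}\sup_{s\in\cS}\|\widehat\bb_\tau(s)-\bb_\tau(s)\|\Big]\le CR_n .
\]
\end{thm}

\begin{remark}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the minimax risk under truncated supremum loss is of order $R_n$. Uniformity over $\cT$ and ignorance of $\varphi$ cost only a constant factor.
\end{remark}

To isolate the role of dependence, take $\omega=\infty$ and measure the loss on the grid. The minimax rate is then
\[
R_n(D)=1\wedge\min_{0\le\delta\le1}\big\{\delta+n^{-1/2}(1+\gamma_2(D,d_\delta))\big\}.
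\]

\begin{coro}\label{cor}
Let $D$ range over the finite subsets of $\cS$.
\begin{enumerate}
\item[(a).] $\sup_{n,D}\sqrt n\,R_n(D)<\infty$ if and only if $\sup_D\gamma_2(D,\sqrt d)<\infty$.
\item[(b).] For every $n$ and $D$, $R_n(D)\le n^{-1/2}+2\{\gamma_2(D,d)^2/n\}^{1/3}$.
\end{enumerate}
\end{coro}

\section{Examples}\label{sec:ex}

We use the classical bounds (Talagrand, 2021, Chapter 2)
\begin{equation}\label{eq:entropy}
c\sup_{x>0}x\sqrt{\log\mathcal N(x)}\le\gamma_2\le C\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx,
\end{equation}
where $\mathcal N(x)$ is the covering number of the metric space at radius $x$. In this section, constants may also depend on the fixed parameters of each example.

\subsection{Regular and rough fields}

Let $\cS=[0,1]^k$, let $D$ be a regular grid, and let $\omega(x)=x^a$ with $0<a\le1$. A Mat\'ern copula with smoothness $\nu$ and a fixed range satisfies A4 with $\varphi(x)=2\wedge Cx^{\nu'}$, for any $0<\nu'<\nu\wedge1$. By (\ref{eq:entropy}), $\gamma_2(D,\sqrt d)$ is bounded. Hence $R_n\asymp m^{-a/k}+n^{-1/2}$, with no logarithmic factor.

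Now suppose that $(\cS,d)$ has $\log\mathcal N(x)\asymp x^{-\alpha}$ for small $x$. This happens on $[0,1]$ when $\varphi(x)\asymp(\log(1/x))^{-1/\alpha}$ near zero. A Gaussian mean map has the root-$n$ rate for all $\alpha<2$. For quantile maps, (\ref{eq:entropy}) gives $R_n(D)\asymp n^{-1/2}$ when $\alpha<1$. When $1<\alpha<2$, it gives
\[
\gamma_2(D,d_\delta)\le C\int_0^2x^{-\alpha/2}(x+\delta)^{-1/2}\,dx\le C\delta^{(1-\alpha)/2},
\]
with a matching lower bound if $\delta$ is small and $D$ is a $\delta$-net for $d$. Since $\gamma_2(D,d_\delta)$ decreases in $\delta$,
\[
R_n(D)\asymp n^{-1/(1+\alpha)},\qquad 1<\alpha<2,
\]
for large $n$, whenever $D$ is an $n^{-1/(1+\alpha)}$-net for $d$.

\subsection{A known Mat\'ern copula with a nugget}

Theorem~\ref{thm:lower} takes the worst case over a class of copulas. Both regimes also occur for a single parametric copula. Let $\cS=D\subset[0,1]^k$ with $m\ge2$, and let $\omega=\infty$. Let the $U_i$ be copies of $F(X(\cdot))$, where
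\begin{equation}\label{eq:nugget}
X(s)=\big\{\sqrt{1-\varepsilon^2}\,Z(s)+\varepsilon\,\xi(s)\big\}/\Gamma,\qquad 0<\varepsilon\le1.
\end{equation}
Here $Z$ is a centered unit-variance Gaussian Mat\'ern field with fixed parameters, the $\xi(s)$ are standard normal, and $\Gamma=1$ or $\Gamma^2\sim\chi^2_\varrho/\varrho$. All of these are independent, and $F$ is the distribution function of $X(s)$.

\begin{thm}\label{thm:nugget}
Assume A1, and consider all models satisfying A2 with the known copula (\ref{eq:nugget}). The minimax risk under truncated supremum loss, at one level $\tau\in\cT$ or uniformly over $\cT$, is of order
\[
1\wedge\bigg[\frac1{\sqrt n}+\min\Big\{\Big(\frac{\varepsilon\log m}{n}\Big)^{1/2},\Big(\frac{\varepsilon^2\log m}{n}\Big)^{1/3}\Big\}\bigg],
\]
with constants free of $n$, $D$ and $\varepsilon$. Sitewise quantile regression attains it.
\end{thm}

In the Gaussian location model with the same correlation, the sample mean has uniform error at most $C(1+\varepsilon\sqrt{\log m})/\sqrt n$. If $\varepsilon^2\log m=1$ and $\log m\ge n^{2/3}$, that error is of order $n^{-1/2}$, while the minimax rate for the median map is $n^{-1/3}$. The exponent in Corollary~\ref{cor}(b) is therefore sharp.

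\section{Discussions}\label{sec:disc}

We have expressed the uniform difficulty of SQR through the geometry of its dependence, and have attained it without estimating the copula. Polynomial gaps between quantiles and means require $\log m$ to grow as a power of $n$, because $R_n(D)\le C\sqrt{\log(2m)/n}$. On smaller grids, the formula identifies which factor between $1$ and $\sqrt{\log m}$ must be paid.

Several questions remain. First, we do not claim that $R_n$ is the minimax rate for each individual known copula. Theorem~\ref{thm:nugget} settles one family, and the additional structure of other Gaussian copulas may permit faster rates. Second, our constants depend on $\tau_0$ and $p$, so extreme levels and growing numbers of covariates are not covered. Third, A3 expresses smoothness of order at most one. Higher orders and random designs need further work.

\appendix
\section{Proofs}

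\subsection{Proof of Proposition~\ref{prop:t}}

Take $V=\Phi(Z)$ and $h(v)=F(\Phi^{-1}(v)/\Gamma)$. The right side of (\ref{eq:cross}) increases with $d$. We may thus assume that $d>0$ is the standard deviation of $Z(s)-Z(t)$, and that $0<a<1$. Write $Z(s)=M-dG/2$ and $Z(t)=M+dG/2$, with independent $G\sim N(0,1)$ and $M\sim N(0,1-d^2/4)$.

Since $\Phi$ is $\frac12$-Lipschitz, the event in (\ref{eq:cross}) implies $Z(s)\le\Phi^{-1}(a)<Z(t)-2u$. Given $G$, this confines $M$ to an interval of length $(dG-2u)_+$. If $d\le1$, the density of $M$ is at most $1$, so the probability is at most $d\,\E[G\,I(G>2u/d)]\le de^{-2u^2/d^2}$. If $d>1$, it is at most $\PP(G>2u/d)\le e^{-2u^2/d^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We extract a tree from the grid and hide a perturbation along a random branch. The tree comes from a version of Talagrand's partitioning scheme. The testing argument is the second moment method (Ingster and Suslina, 2003), which Arias-Castro et al.\ (2008) used for paths in graphs.

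In a rooted tree, a \emph{branch} $B$ is the set of non-root nodes on a path from the root to a leaf. We write $J_v$ for the number of children of the parent of $v$.

\begin{lemma}\label{lem:tree}
Let $(N,d)$ be a finite metric space with $|N|\ge2$, diameter at most $2$ and smallest nonzero distance $d_*$, and let $\delta\in[0,1]$. There is a finite rooted tree whose non-root nodes have labels $t_v\in N$ and radii $e_v\in[d_*/40,1]$ such that:
\begin{enumerate}
\item[(i)] $e_v$ depends only on the generation of $v$, and is divided by $100$ from one generation to the next;
\item[(ii)] $d(t_v,t_w)>e_v$ for distinct siblings $v,w$, and $d(t_v,t_w)\le e_v/5$ if $w$ is a child of $v$;
\item[(iii)] every branch satisfies $\sum_{v\in B}f_\delta(e_v)\sqrt{\log J_v}\ge c\gamma_2(N,d_\delta)-C$, with universal $c$ and $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon_k=2\cdot10^{-k}$, and let $k_*$ be the largest $k$ with $4\epsilon_k\ge d_*$. Set $A_k=0$ for $k>k_*$. For $k\le k_*$ and $s\in N$, define
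\[
A_k(s)=\max_T\Big\{f_\delta(\epsilon_{k+1})\sqrt{\log|T|}+\min_{t\in T}A_{k+2}(t)\Big\},
\]
where $T$ ranges over nonempty subsets of $N$ whose points are within $2\epsilon_k$ of $s$ and more than $\epsilon_{k+1}$ apart. Start from $(s,k)$ with $k\in\{0,1\}$, take a maximizing $T$ as the set of children, give them radius $\epsilon_{k+1}$, and continue from each $(t,k+2)$ while $k+2\le k_*$. This yields a tree satisfying (i) and (ii), in which every branch sum is at least $A_k(s)$. It remains to bound $\max_s\{A_0(s)+A_1(s)\}$ from below.

We build nested partitions whose cells at level $k$ have diameter at most $2\epsilon_k$, starting from $\{N\}$. To split a cell at level $k\le k_*$, choose $t_j$ maximizing $A_{k+2}$ among its unassigned points, for $j=1,2,\dots$. The $j$th subcell consists of the unassigned points within $\epsilon_{k+1}$ of $t_j$. Suppose $s$ falls in subcell $j=j_k(s)$. Then $\{t_1,\dots,t_j\}$ is admissible in the definition of $A_k(s)$, and $A_{k+2}\ge A_{k+2}(s)$ on this set. Summing the resulting inequalities over $k$ gives
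\begin{equation}\label{eq:telescope}
A_0(s)+A_1(s)\ge\sum_{k\le k_*}f_\delta(\epsilon_{k+1})\sqrt{\log j_k(s)}.
\end{equation}
The cells at level $k_*+1$ are singletons.

For $0\le k\le k_*+1$, put mass $2^{-k-1}\prod_{l<k}(2j_l^2)^{-1}$ on one point of each cell at level $k$. The total mass is at most one. Normalize it to a probability $\lambda$. For any probability $\lambda$ on $N$, we have (Talagrand, 2021, Chapter 3)
\[
\gamma_2(N,d_\delta)\le C\max_s\int_0^\infty\sqrt{-\log\lambda\{t:d_\delta(s,t)\le x\}}\,dx .
\]
For our choice, the integral is at most
\[
\sum_{k=1}^{k_*+1}f_\delta(2\epsilon_{k-1})\Big\{\sqrt{2k+1}+\sum_{l<k}\sqrt{2\log j_l(s)}\Big\}.
\]
We have $f_\delta(x)\le\sqrt x$, $f_\delta(x/10)\le f_\delta(x)/\sqrt{10}$ and $f_\delta(20x)\le20f_\delta(x)$. Exchanging the sums bounds the last display by $C$ plus $C$ times the right side of (\ref{eq:telescope}).
\end{proof}

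All models below have identically distributed subjects, $h_i$ equal to the identity, and $\bb_u(s)=(Q_s(u),0,\dots,0)^T$, where $Q_s$ is the quantile function of $Y(s)$. We use the following standard reduction. Suppose that each of finitely many alternatives has a $\tau$th quantile map at supremum distance at least $2a$ from that of a null model. Suppose also that a mixture of their sampling laws is within total variation $3/4$ of the null law. Then every estimator has error at least $a$, with probability at least $1/8$, under one of these models. If the likelihood ratio of the mixture has second moment at most $2$, the total variation is at most $1/2$.

\paragraph{Step 1: Reductions.}
Let $\delta=(\tau_0\wedge\frac18)R_n$. It suffices to prove a lower bound $c\delta$.

First let $Y(s)=V$ at all sites, where $V$ has density $1$ or $1+\{I(y\le\tau)-\tau\}/(2\sqrt n)$ on $(0,1)$. Both models are in the class. Their $\tau$th quantiles differ by at least $cn^{-1/2}$, and the second moment is at most $e^{1/16}$. We may therefore assume $\delta\sqrt n\ge K$, for a large universal constant $K$.

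Next compare $Y(s)=V$ with $Y(s)=V+\{1\wedge\omega(r(s,D))\}$, where $V$ is uniform. Both models are in the class and generate the same data. We may therefore assume $b(D)\le\delta$.

Let $N\subseteq D$ be maximal subject to $\omega(r(s,t))>\delta$ for distinct points. Then $b(N)\le2\delta$. Since $R_n\ge8\delta$, formula (\ref{eq:rate}) gives $\gamma_2(N,d_\delta)\ge\delta\sqrt n$. In particular, $|N|\ge2$. Let $r_*$ be the smallest nonzero $r$-distance in $N$, and put
\[
d_*=\varphi(r_*),\qquad d'=\min\{d,\ d_*r/r_*\},\qquad \Theta=\delta\min\{1,\ d'/d_*\}.
\]
The minimum of two moduli is a modulus, so $d'$ is a metric on $\cS$. It satisfies $d'\le d$, with equality on $N$. Since $\omega(r_*)>\delta$,
\begin{equation}\label{eq:Theta}
\Theta(s,t)\le\delta\min\{1,r(s,t)/r_*\}\le\omega(r(s,t)).
\end{equation}

\paragraph{Step 2: The tree.}
Apply Lemma~\ref{lem:tree} to $N$. For large $K$, every branch sum is at least $2c_1\delta\sqrt n$, where $c_1\in(0,1]$ is universal. Call $v$ \emph{coarse} if $e_v\ge\delta$, and \emph{fine} otherwise. If the coarse nodes contribute at least $c_1\delta\sqrt n$ on every branch, delete the fine nodes. Otherwise, choose a branch on which they contribute less and keep the subtree rooted at its last coarse node, or the whole tree if there is none. The remaining non-root nodes are all coarse or all fine, and every branch satisfies
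\[
\sum_{v\in B}e_v\Big\{\frac{\log J_v}{n(e_v\vee\delta)}\Big\}^{1/2}\ge c_1\delta.
\]
Let $\kappa\le\tau_0/4$ be a sufficiently small constant, and put $c_2=\kappa c_1/3$. Working down from the root and stopping when the target is reached, choose $\lambda_v\ge0$ with
\begin{equation}\label{eq:lambda}
\lambda_v^2\le\frac{\kappa^2\log J_v}{8n(e_v\vee\delta)},\qquad\sum_{v\in B}\lambda_ve_v=c_2\delta\quad\text{for every branch }B.
\end{equation}

Draw a random branch by choosing a child uniformly at each step. For two independent draws,
\begin{equation}\label{eq:overlap}
\E\prod_{v\in B\cap B'}J_v^{1/2}\le2.
\end{equation}
This follows by induction on the depth, because $(1-J^{-1})+2J^{-1/2}=2-(1-J^{-1/2})^2$.

Define functions on all of $\cS$ by
\[
\psi_v(s)=\min\big\{e_v/4,\ (e_v/2-d'(s,t_v))_+\big\}.
\]
Call $\{\psi_v>0\}$ the support of $v$, and $\{\psi_v=e_v/4\}$ its plateau. Since $\frac15+\frac1{200}+\frac1{25}<\frac14$, every point within $d'$-distance $e_v/25$ of the support of a child of $v$ lies on the plateau of $v$. With (ii), this shows that supports are nested along branches and disjoint within generations. Hence $\sum_v\psi_v(s)\le\max_ve_v/3$. At the label $t_B$ of the leaf of $B$, we have $\psi_v(t_B)=(e_v/4)I(v\in B)$. Moreover,
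\begin{equation}\label{eq:lip}
\sum_v|\psi_v(s)-\psi_v(t)|\le15\,d'(s,t).
\end{equation}
To see this, note that a generation with radius $e$ contributes at most $\min\{2d',e/2\}$. Those with $e\le25d'$ contribute at most $13d'$ in total. Among the others, at most one contributes. Indeed, if $s$ or $t$ lies in a support of such a generation, then both points lie on the same plateau in every earlier generation.

\paragraph{Step 3: Coarse trees.}
Under the null model, let $V$ be uniform on $(0,1)$, let the $\xi_v$ be independent symmetric signs, independent of $V$, and put
\[
Y(s)=V+\kappa\sum_v\psi_v(s)\xi_v.
\]
The density of $Y(s)$ is at most $1$, and its distribution function equals $y$ on $[\kappa,1-\kappa]$. Define
\[
Y_v^-=V+\frac\kappa4\sum_{w}e_w\xi_w,\qquad H_v=\xi_v\,I\big(|Y_v^--\tau|\le\kappa e_v/2\big),
\]
where the sum is over the proper non-root ancestors $w$ of $v$. Then $\E H_v=0$ and $\E H_v^2=\kappa e_v$. The $H_v$ are orthogonal. Indeed, of two distinct nodes one is not an ancestor of the other, and its sign is independent of the remaining factors in the product.

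The alternative indexed by $B$ reweights the law of $(V,\xi)$ by
\[
q_B=1+\sum_{v\in B}\lambda_vH_v .
\]
Since $e_v\ge\delta$, (\ref{eq:lambda}) gives $|q_B-1|\le c_2\le1/2$. By (\ref{eq:lambda}) and (\ref{eq:overlap}), the likelihood ratio of the mixture for $n$ subjects has second moment
\[
\E\Big(1+\sum_{v\in B\cap B'}\kappa e_v\lambda_v^2\Big)^n\le2.
\]
The observed data are a function of these variables, so their total variation distance is at most $1/2$.

\emph{Separation.} Under $q_B$, the distribution function of $Y(s)$ on $[\kappa,1-\kappa]$ is
\begin{equation}\label{eq:F}
F_s(y)=y+\sum_{v\in B}\lambda_v\E\big[H_vI(Y(s)\le y)\big],
\end{equation}
with expectations taken under the null. Its density lies in $[1/2,3/2]$ on this interval and is at most $3/2$ everywhere. For $v\in B$, write $Y(t_B)=Y_v^-+a\xi_v+\zeta$, where $a=\kappa e_v/4$ and $|\zeta|\le a$ collects the later terms. Averaging over $\xi_v$ first gives
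\[
\E\big[H_vI(Y(t_B)\le\tau)\big]=-\tfrac12\PP\big(\tau-\zeta-a<Y_v^-\le\tau-\zeta+a\big)=-a.
\]
Thus $F_{t_B}(\tau)=\tau-\kappa c_2\delta/4$, and $Q_{t_B}(\tau)\ge\tau+\kappa c_2\delta/6$. Under the null, $Q_s(\tau)=\tau$ for all $s$.

\emph{Membership in the class.} The following checks also cover the null, by setting $\lambda_v=0$. Each expectation in (\ref{eq:F}) is at most $\kappa e_v$ in absolute value, so $|F_s(y)-y|\le\kappa$. The quantiles in A2 therefore lie in $[\kappa,1-\kappa]$, and A2 holds with constant $2$.

Given the signs, $I(Y(s)\le y)\ne I(Y(t)\le y)$ confines $V$ to an interval of length at most $15\kappa d'(s,t)$, by (\ref{eq:lip}). Since $e_v\ge d_*/40$, for $u\in\cT$ we get
\[
|Q_s(u)-Q_t(u)|\le2\sum_{v\in B}\lambda_v\min\{2\kappa e_v,15\kappa d'(s,t)\}\le1200\,\kappa c_2\,\Theta(s,t).
\]
For small $\kappa$, A3 follows from (\ref{eq:Theta}).

Finally, put $U(s)=F_s(Y(s))$. The bound $|Y(s)-Y(t)|\le15\kappa d$ and the density bound give $|U(s)-U(t)|\le45\kappa d$. As $U(s)$ is uniform, the probability in (\ref{eq:cross}) is at most $(45\kappa d-u)_+$. This is at most $de^{-u^2/d^2}$ when $45\kappa\le e^{-1}$. The theorem follows for coarse trees.

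\paragraph{Step 4: Fine trees.}
Let $(T_a)_{a\in\mathbb R}$ be the flow on $[0,1]$ of the equation $\dot y=(1-|y-\tau|/\delta)_+$. Each $T_a$ is an increasing bijection that fixes all points outside $(\tau-\delta,\tau+\delta)$. Its difference quotients lie between $e^{-|a|/\delta}$ and $e^{|a|/\delta}$, by Gronwall's inequality. Also,
\[
T_{a+a'}=T_a\circ T_{a'},\qquad|T_a(y)-T_{a'}(y)|\le|a-a'|,\qquad T_a(\tau)=\tau+\mathrm{sign}(a)\,\delta(1-e^{-|a|/\delta}).
\]
Let $V$ be uniform and let the $g_v$ be standard normal, all independent. Put
\[
W(s)=\kappa\sum_v\psi_v(s)g_v,\qquad Y(s)=T_{\mu(s)+W(s)}(V).
\]
The null has $\mu=0$, and the alternative $B$ has $\mu=\sum_{v\in B}\lambda_v\psi_v$. Thus $0\le\mu\le c_2\delta/4$, with equality on the right at $t_B$ under the alternative. The standard deviations of $W(s)$ and $W(s)-W(t)$ are at most $\kappa\delta$ and $15\kappa d'(s,t)$, respectively.

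A subject with $|V_i-\tau|\ge\delta$ has $Y_i(s)=V_i$ under every hypothesis. For the other subjects, say $n'$ in number, the alternative shifts $g_v$ by $\lambda_v/\kappa$ for $v\in B$. Since $\E n'=2n\delta$, we have $n'\le4n\delta$ with probability at least $1/2$. Condition on $V_1,\dots,V_n$ in this event. The likelihood ratio of the mixture of Gaussian shifts then has second moment
\[
\E\exp\Big(n'\sum_{v\in B\cap B'}\lambda_v^2/\kappa^2\Big)\le2,
\]
by (\ref{eq:lambda}) and (\ref{eq:overlap}). The total variation distance for the data is therefore at most $3/4$.

\emph{Separation.} The variable $T_{W(s)}(V)$ has distribution function $G_s(y)=\E\,T_{-W(s)}(y)$. By the symmetry of $W(s)$, $G_s(\tau)=\tau$. The group property gives
\[
Q_s=T_{\mu(s)}\circ G_s^{-1},\qquad U(s)=G_s\big(T_{W(s)}(V)\big).
\]
In particular, all hypotheses share the same copula. Under the null, $Q_s(\tau)=\tau$. Under the alternative, $Q_{t_B}(\tau)\ge\tau+c_2\delta/8$.

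\emph{Membership in the class.} The difference quotients of $G_s$ lie between $\E e^{-\kappa|g|}$ and $\E e^{\kappa|g|}$, where $g\sim N(0,1)$. For small $\kappa$, those of $G_s$ and $Q_s$ lie in $[1/2,2]$. This proves A2.

Next, $\sup_y|G_s(y)-G_t(y)|\le\min\{2\kappa\delta,15\kappa d'\}\le600\kappa\Theta(s,t)$, because $d_*\le40e_v<40\delta$. Also $|\mu(s)-\mu(t)|\le\sum_{v\in B}\lambda_v\min\{e_v/4,d'\}\le40c_2\Theta(s,t)$. Hence $|Q_s(u)-Q_t(u)|\le\Theta(s,t)$ for small $\kappa$, which proves A3.

Finally, $|U(s)-U(t)|\le\Lambda:=2|W(s)-W(t)|+15\kappa d$. Given $W$, the density of $U(s)$ is at most $2e^{|W(s)|/\delta}$. By the Cauchy--Schwarz inequality, the probability in (\ref{eq:cross}) is at most
\[
\E\big[2e^{|W(s)|/\delta}\Lambda\,I(\Lambda>u)\big]\le C\kappa d\,\PP(\Lambda>u)^{1/2},
\]
with $C$ universal. For small $\kappa$, we have $\E e^{2\Lambda^2/d^2}\le2$, so the right side is at most $de^{-u^2/d^2}$. This proves A4 and completes the proof. \qed

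\subsection{Proof of Theorem~\ref{thm:upper}}

For $N\subseteq D$ and deterministic weights $w\in[-1,1]^n$, let
\[
X_w(s,\tau)=\sum_{i=1}^nw_i\{I(U_i(s)\le\tau)-\tau\},\qquad\Delta_w=\frac1n\max_{s\in N}\sup_{0\le\tau\le1}|X_w(s,\tau)|.
\]
As in Bartl and Mendelson (2023), we cut a chain at complexity $n\delta$ and count the subjects affected beyond the cut. To avoid a logarithmic loss, we chain a clipped version of the field there.

\begin{lemma}\label{lem:emp}
Under A4, $\E\Delta_w\le C\{\delta+n^{-1/2}(1+\gamma_2(N,d_\delta))\}$ for all $\delta\in[0,1]$, with $C$ universal.
\end{lemma}

\begin{proof}
The claim is trivial if the quantity in braces exceeds one. Otherwise replace $\delta$ by that quantity. Since $d_\delta$ decreases in $\delta$, it suffices to prove $\E\Delta_w\le C\delta$ when $n^{-1/2}\le\delta\le1$ and $\gamma_2(N,d_\delta)\le\delta\sqrt n$.

Let $(M_k)$ attain $\gamma_2(N,d_\delta)$, with $M_k=N$ for large $k$. Let $s_k\in M_k$ be nearest to $s$. Let $\ell\ge0$ satisfy $n\delta\le2^\ell<2n\delta$. We always have $\sqrt d\le\sqrt2\,d_\delta+\sqrt\delta$. For $k\ge\ell$, we have $d_\delta(s,s_k)\le\sqrt\delta$, so $d(s,s_k)\le2\delta$ and $d(s,s_k)\le\sqrt{3\delta}\,d_\delta(s,s_k)$. Therefore
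\begin{equation}\label{eq:chain}
\sum_{k\le\ell}2^{k/2}\sqrt{d(s,s_k)}\le C\delta\sqrt n,\qquad\sum_{k\ge\ell}2^{k/2}d(s,s_k)\le C\delta\sqrt{n\delta}.
\end{equation}
Let $\Lambda_k$ be the set of multiples of $2^{-2^k}$ in $[0,1]$, and let $\tau^{(k)}$ be $\tau$ rounded down to $\Lambda_k$. The spacing of $\Lambda_\ell$ is at most $2^{-1/\delta}\le\delta$. Each union bound below has at most $\exp(C2^k)$ terms at level $k$. Fix $z\ge1$.

\emph{Levels up to $\ell$.} By A4 with $u=0$, the indicators at $(s_k,\tau^{(k)})$ and $(s_{k-1},\tau^{(k-1)})$ differ with probability at most $p_k=2d(s_k,s_{k-1})+2^{-2^{k-1}}$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-z}$, all corresponding increments of $X_w$ are at most $Cz(\sqrt{2^knp_k}+2^k)$ in absolute value, and $|X_w|\le Cz\sqrt n$ on $M_0\times\Lambda_0$. By (\ref{eq:chain}),
\begin{equation}\label{eq:coarse}
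|X_w(s_\ell,\tau)|\le Czn\delta\qquad\text{for all }s\in N,\ \tau\in\Lambda_\ell.
\end{equation}

\emph{Levels beyond $\ell$.} For $\tau\in\Lambda_\ell\cap(0,1)$, let $a_i=h_i^{-1}(\tau)$, and let $K_i(s)$ be $V_i(s)-a_i$ clipped to $[-\delta,\delta]$. Suppose $K_i(t)-K_i(s)>u$, where $0<u\le2\delta$. Then $V_i(s)\le y$ and $V_i(t)>y+u/2$ for one of at most $6\delta/u$ points of the form $y=a_i-\delta+ju/2$. Writing $d=d(s,t)$, A4 gives
\[
\PP\big(|K_i(s)-K_i(t)|>u\big)\le\frac{12\delta d}{u}\,e^{-u^2/(4d^2)}.
\]
Integrating this tail bound,
\[
\E\exp\Big\{\frac{(K_i(s)-K_i(t))^2}{8d^2}\Big\}\le1+\frac{3\delta}{d}\int_0^\infty e^{-u^2/(8d^2)}\,du\le1+8\delta.
\]
So the vectors $K(s)\in\mathbb R^n$ satisfy $\PP\{\|K(s)-K(t)\|^2>8d^2(8n\delta+x)\}\le e^{-x}$. With probability at least $1-e^{-z}$, it follows that
\[
\|K(s_k)-K(s_{k-1})\|\le C\sqrt{z2^k}\,d(s_k,s_{k-1})
\]
for all $s$, all $k>\ell$ and all these $\tau$. By (\ref{eq:chain}), $\|K(s)-K(s_\ell)\|^2\le Czn\delta^3$.

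If $I(U_i(s)\le\tau)\ne I(U_i(s_\ell)\le\tau)$, then $|K_i(s)-K_i(s_\ell)|\ge\delta$ or $|V_i(s_\ell)-a_i|\le\delta$. By the last bound, the first event occurs for at most $Czn\delta$ subjects. The second has probability at most $2\delta$ for each subject, so its count exceeds $4n\delta+x$ with probability at most $e^{-x}$. By a union bound over $M_\ell\times\Lambda_\ell$, all these counts are at most $Czn\delta$, with probability at least $1-e^{-z}$. Combining this with (\ref{eq:coarse}) and integrating over $z$ gives $\E\max_{N\times\Lambda_\ell}|X_w|\le Cn\delta$.

\emph{Other values of $\tau$.} By monotonicity of the indicators,
\[
|X_w(s,\tau)-X_w(s,\tau^{(\ell)})|\le2\max_{N\times\Lambda_\ell}|X_{\mathbf 1}|+2n\delta,
\]
where $\mathbf 1$ denotes unit weights. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:qr}
Let $\mathcal E(N)=\sup_{\tau\in\cT}\max_{s\in N}\|\widetilde\bb_\tau(s)-\bb_\tau(s)\|$. Under A1, A2 and A4, for all $\delta\in[0,1]$,
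\[
\E[1\wedge\mathcal E(N)]\le C\{\delta+n^{-1/2}(1+\gamma_2(N,d_\delta))\}.
\]
\end{lemma}

\begin{proof}
Let $\theta=1/(4\sqrt L)$, and fix a finite $(\theta/L)$-net of the unit sphere of $\mathbb R^p$. For $v'$ in the net, put $I_\pm(v')=\{i:\pm\bx_i^Tv'\ge2\theta\}$. By A1, $|I_+(v')|+|I_-(v')|\ge n/(2L^3)$. Let $\Delta$ be the maximum of $\Delta_w$ over the indicator vectors of these sets and the $p$ vectors $(x_{ik}/L)_i$. The number of weight vectors depends only on $p$ and $L$. By Lemma~\ref{lem:emp}, it suffices to show that $\Delta\le c$ implies $\mathcal E(N)\le C\Delta$.

Fix $s\in N$, $\tau\in\cT$ and a unit vector $v$. Write $z_i=\bx_i^Tv$ and $y_i=Y_i(s)-\bx_i^T\bb_\tau(s)$. The convex function $a\mapsto\sum_i\rho_\tau(y_i-az_i)$ has the subgradient
\[
g(a)=\sum_iz_i\{I(U_i(s)\le\tau)-\tau\}+\sum_iz_i\{I(y_i\le az_i)-I(y_i\le0)\}.
\]
The first sum is at least $-nL\sqrt p\,\Delta$. For $a>0$, all terms of the second sum are nonnegative.

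Let $v'$ be a net point nearest to $v$, so that $\pm z_i\ge\theta$ on $I_\pm(v')$. Let $\eta=a\theta/L$, and suppose $\eta\le\tau_0/2$. By A2, the $i$th term is at least $\theta$ if $i\in I_+(v')$ and $\tau<U_i(s)\le\tau+\eta$. The same holds if $i\in I_-(v')$ and $\tau-\eta<U_i(s)\le\tau$. Hence
\[
g(a)/n\ge\theta\{\eta/(2L^3)-4\Delta\}-L\sqrt p\,\Delta.
\]
This is positive at $a=C\Delta$, and $\eta\le\tau_0/2$ holds there when $\Delta\le c$. By convexity, no minimizer lies farther than $C\Delta$ from $\bb_\tau(s)$ in any direction.
\end{proof}

We now prove the theorem. We may assume $R_n\le1/4$. Let $(N^\circ,\delta)$ attain the minimum in (\ref{eq:rate}). Then $b(D)\le b(N^\circ)\le R_n$. Let $j_0$ be the largest $j$ with $\eta_j\ge4R_n$. This index is in the range used by the algorithm, since $R_n\ge n^{-1/2}$.

Map each $s\in N_{j_0}$ to a nearest point $\pi s\in N^\circ$. For distinct $s,t\in N_{j_0}$, we have $\omega(r(s,t))>4R_n$, while $\omega(r(s,\pi s))\le R_n$. By subadditivity, $r(s,\pi s)<r(s,t)/4$, and likewise for $t$. Thus $r(\pi s,\pi t)\ge r(s,t)/2$, and so $d_\delta(\pi s,\pi t)\ge d_\delta(s,t)/2$. Passing to a subset at most doubles $\gamma_2$, as one sees by moving each point of $M_k$ to a nearest point of the subset. Hence $\gamma_2(N_{j_0},d_\delta)\le4\gamma_2(N^\circ,d_\delta)$. Writing $\mathcal E=\mathcal E(N_{j_0})$, Lemma~\ref{lem:qr} gives $\E[1\wedge\mathcal E]\le CR_n$.

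Suppose $\mathcal E\le1$, and let $j$ be the largest index at most $j_0$ with $\eta_j\ge\mathcal E$. Then $\eta_j\le\max\{8R_n,2\mathcal E\}$. For each $k\le j$, the uniform error of $\widetilde\bb^{\,k}$ on $\cT\times D$ is at most $\eta_k+\mathcal E\le2\eta_k$. So $j$ satisfies (\ref{eq:select}), and $\hat\jmath\ge j$. Applying (\ref{eq:select}) to $\hat\jmath$ with $k=j$ shows that the error of $\widetilde\bb^{\,\hat\jmath}$ on $\cT\times D$ is at most $6\eta_j$. Extension to $\cS$ adds at most $b(D)$. In all cases, the truncated loss is at most $C(R_n+1\wedge\mathcal E)$. \qed

\subsection{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:nugget}}

\begin{proof}[Proof of Corollary~\ref{cor}]
Taking $\delta=0$ gives $\sqrt n\,R_n(D)\le1+\gamma_2(D,\sqrt d)$. For fixed $D$, the minimizing $\delta$ tends to zero as $n\to\infty$, and $\gamma_2(D,d_\delta)$ is continuous in $\delta$. So $\sqrt n\,R_n(D)$ converges to this bound, which proves (a). For (b), use $d_\delta\le d/\sqrt\delta$ with $\delta=\{\gamma_2(D,d)^2/n\}^{1/3}$. The claim is trivial if this value is zero or exceeds one.
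\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nugget}]
By Proposition~\ref{prop:t}, A4 holds with $\varphi(x)=2\wedge(Cx^{\nu'}+2\varepsilon)$ for $x>0$. Then $d_\delta\le Cr^{\nu'/2}+f_\delta(2\varepsilon)$, and (\ref{eq:entropy}) gives $\gamma_2(D,d_\delta)\le C+Cf_\delta(2\varepsilon)\sqrt{\log m}$. The upper bound follows from Theorem~\ref{thm:upper} on taking $\delta=0$ and $\delta=1\wedge(\varepsilon^2\log m/n)^{1/3}$.

For the lower bound, take $Y(s)=F(X(s))$ as the null model. Let
\[
a=c\min\big\{1,(\varepsilon\log m/n)^{1/2},(\varepsilon^2\log m/n)^{1/3}\big\},\qquad w=\varepsilon\vee4a,
\]
and let $\zeta(x)=(1-|x-F^{-1}(\tau)|/w)_+$. For each $t\in D$, define an alternative by replacing $X=X(t)$ with $X+a\zeta(X)$ at that site only. We have $|a\zeta'|\le1/4$. For small $c$, A2 holds, and the $m+1$ quantile maps are separated by a constant multiple of $a$.

Given $Z$, $\Gamma$ and the other sites, $X$ is normal with some mean $x_0$ and standard deviation $\sigma=\varepsilon/\Gamma$. A change of variables bounds the Kullback--Leibler divergence of one subject from the null by
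\[
\E\Big[\frac{a\zeta(X)(X-x_0)}{\sigma^2}+\frac{a^2\zeta(X)^2}{2\sigma^2}-\log\{1+a\zeta'(X)\}\Big]\le a^2\,\E\Big[\zeta'(X)^2+\frac{\zeta(X)^2}{2\sigma^2}\Big].
\]
The inequality uses Gaussian integration by parts and $x-\log(1+x)\le x^2$ for $|x|\le1/4$. Given $\Gamma$, the probability that $\zeta(X)>0$ is at most $w\Gamma$. The divergence for $n$ subjects is therefore at most
\[
Cna^2(1/w+w/\varepsilon^2)\le Cn(a^2/\varepsilon+a^3/\varepsilon^2)\le(\log m)/100
\]
for small $c$. By Fano's inequality in the form of Tsybakov (2009, Theorem 2.5), $m\ge2$ alternatives with this divergence from a null cannot be distinguished with maximal error probability below $1/8$. This gives a lower bound of order $a$.

If $\varepsilon\ge1/2$, then $a$ is already at least of order $n^{-1/2}$. If $\varepsilon<1/2$, compare the null with $Y(s)=F(X(s)+\theta)$, where $\theta=cn^{-1/2}$. Let $\Sigma$ be the covariance matrix of $\Gamma X$ on $D$. It dominates $3/4$ times the Mat\'ern matrix. The Mat\'ern reproducing kernel Hilbert space on $[0,1]^k$ is a Sobolev space and contains the constants, so $\mathbf 1^T\Sigma^{-1}\mathbf 1\le C$ for every $D$. Conditioning on $\Gamma$ bounds the divergence by $Cn\theta^2$. Pinsker's inequality now gives the lower bound $cn^{-1/2}$.
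\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arias-Castro, E., E. J. Cand\`es, H. Helgason, and O. Zeitouni (2008). Searching for a trail of evidence in a maze. \emph{The Annals of Statistics} 36, 1726--1757.
\item Bartl, D. and S. Mendelson (2023). A uniform Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2312.06442.
\item Berger, M., P. Hermann, and H. Holzmann (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.
\item Bilyk, D. and M. T. Lacey (2015). Random tessellations, restricted isometric embeddings, and one bit sensing. arXiv:1512.06697.
\item Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{The Annals of Statistics} 39, 2330--2355.
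\item Dirksen, S., S. Mendelson, and A. Stollenwerk (2022). Sharp estimates on random hyperplane tessellations. \emph{SIAM Journal on Mathematics of Data Science} 4, 1396--1419.
\item Dirksen, S. and N. Q. D. Strachan (2025). A resolution of the Gaussian hyperplane tessellation conjecture on the sphere. arXiv:2508.05194.
\item Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Kuelbs, J., T. Kurtz, and J. Zinn (2013). A CLT for empirical processes involving time-dependent data. \emph{The Annals of Probability} 41, 785--816.
\item Kuelbs, J. and J. Zinn (2011). Empirical quantile CLTs for time dependent data. arXiv:1111.4591.
\item Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
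\item Liu, Y., M. Li, and J. S. Morris (2020). Scalable function-on-scalar quantile regression for densely sampled functional data. arXiv:2002.03355.
\item Oymak, S. and B. Recht (2015). Near-optimal bounds for binary embeddings of arbitrary sets. arXiv:1512.04433.
\item Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Mathematica} 159, 99--149.
\item Talagrand, M. (2021). \emph{Upper and Lower Bounds for Stochastic Processes} (2nd ed.). Springer.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Zhang, Z., X. Wang, L. Kong, and H. Zhu (2020). High-dimensional spatial quantile function-on-scalar regression. arXiv:2012.10579.
\end{list}}

\end{document}
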